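# On the uncertainty in the regularized derivative: two sharp inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bayesian regularization attaches one error bar to a reconstructed function and another to its derivative. Keren and Nissenboim observed that the two may move in opposite directions. This paper determines how far they can disagree. The setting is that of functions of one variable, the prior $\exp(-\lambda\int f''^2)$, and point samples with arbitrary locations and independent Gaussian errors of arbitrary, possibly zero, variances. Let $V$ and $W$ be the posterior variances of the function and the derivative. At every point $V\le144\lambda^2W^3$, and the constant is sharp. More generally, all attainable nonsingular covariance matrices of value and slope are found. In the other direction, if $V$ is bounded on the whole line, then $\lambda^2W^3\le\frac{9+\sqrt3}{156}\sup V$. This bound is attained at a point only for exact, equally spaced samples, and only at the samples themselves, where the function is known perfectly. On an interval which is not too short, it holds up to an exponentially decaying boundary term.

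## 1. Error bars for a function and its derivative

A moving object is observed at several times, and its position and velocity are estimated by a smoothing spline. Keren and Nissenboim [7] computed the uncertainty of both estimates. They found examples in which the velocity is known best where the position is known worst, and vice versa. These examples raise a question: is there a law relating the two uncertainties which holds for *every* arrangement of the measurements? Such a law would allow one error bar to be bounded by the other, with no knowledge of the number, locations or accuracies of the samples.

### 1.1. The model

A *design* is a locally finite set of at least two distinct points $x_i\in\mathbb R$, with noise variances $\sigma_i^2\ge0$. The prior is proportional to $\exp(-\lambda\int f''^2)$. Define the *weights* $w_i=1/(2\lambda\sigma_i^2)\in(0,\infty]$ and the energy

$$E(f)=\sum_i w_if(x_i)^2+\int_{\mathbb R}f''^2 .$$

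A sample with $w_i=\infty$ is called *exact*, and it imposes the constraint $f(x_i)=0$. The functions of finite energy form a Hilbert space, and the posterior covariance is its reproducing kernel divided by $2\lambda$ [7, 14]. For infinite designs this is taken as the definition. If all the samples lie in an interval, restricting the integral to that interval changes nothing there, since linear continuation costs no energy.

Unless stated otherwise, units are chosen so that $2\lambda=1$. The variances of $f(x)$ and $f'(x)$ are then

$$V(x)=\sup_f\frac{f(x)^2}{E(f)},\qquad W(x)=\sup_f\frac{f'(x)^2}{E(f)},$$

and their covariance is denoted by $B(x)$. Dilating a design by $h$ and dividing its weights by $h^3$ multiplies $V$ by $h^3$ and $W$ by $h$. The quantities to compare are therefore $V$ and $W^3$.

### 1.2. The results

It will be shown that for every design and every $x$,

$$\frac1{36}\,V(x)\ \le\ W(x)^3\ \le\ \frac{9+\sqrt3}{39}\,\sup_{\mathbb R}V. \tag{1}$$

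For general $\lambda$, replace $W^3$ by $4\lambda^2W^3$. Both constants are sharp. Equality holds on the left midway between two exact samples, when there are no others. It holds on the right at the points of an exact, equally spaced design. These are idealized forms of the two examples in figure 3 of [7], which thus turn out to illustrate the two extremes.

## 2. Previous work

### 2.1. Bounds on posterior variances

Bayesian error bars for splines were studied in [14] and in [7, 8]. For exact data, bounds in terms of the spacing of the samples are classical [15]. For noisy data, the variance of the function is bounded in [11] through the number of nearby samples. Variances of derivatives, or the equivalent leverage quantities, are bounded for random designs in [6, 12].

Those results estimate each variance from information about the design. Here the two variances are compared directly, for all designs and with the best constants. To my knowledge, neither side of (1) has appeared before.

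### 2.2. Inequalities between derivatives

Bounds on a derivative in terms of the function and a higher derivative go back to Landau [10] and Kolmogorov [9]. The closest case is

$$\|f'\|_\infty^6\le\tfrac{81}{64}\|f\|_\infty^2\|f''\|_2^4;$$

see Arestov [1], and [2, 3] for intervals. It follows by optimizing the step $s$ in

$$\Big|f'(x)-\frac{f(x+s)-f(x-s)}{2s}\Big|\le\sqrt{s/6}\;\|f''\|_2 .$$

The same argument gives $W^3\le\frac{81}{64}\sup V$.

The constant in (1) is smaller by a factor of about $4.6$. The improvement must use the fact that the data are point values. General linear measurements could leave undetermined only the multiples of the extremal function, and $81/64$ would then be attained. The left side of (1) has no counterpart for individual functions.

### 2.3. Noisy data as a mixture of exact data

Regularized kernel matrices can be represented through averages over determinantal random subsets of the data [4, 5, 13]. Lemma 2 below is an elementary form of that known identity. The mixture cannot be applied directly to $\sup V$, because the location of the maximum depends on the subset. The main step here is to find a sharp inequality which is linear in the mixture, and to combine it with a maximum principle.

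## 3. Splitting the data at a point

### 3.1. The two sides

Fix $x$ and take it as the origin. Let $E_+$ be the part of the energy belonging to $(0,\infty)$. The minimum of $E_+(f)$ subject to $f(0)=p$, $f'(0)=q$ is a quadratic form

$$Q(p,q)=ap^2+2bpq+dq^2,$$

and the minimizer is written as $pv+qu$. The *clamped* functions, those with $f(0)=f'(0)=0$, form a Hilbert space under $E_+$. Its kernel is denoted by $K^0$, and the corresponding variances of value and slope by $V^0$ and $W^0$.

For a single sample of weight $w$ at distance $t$,

$$Q(p,q)=\frac{(p+tq)^2}{1/w+t^3/3}. \tag{2}$$

With no samples $Q=0$, and with two or more $Q$ is positive definite.

The left side is treated by reflection, and subscripts $\pm$ distinguish the sides when necessary. Every function is the orthogonal sum of a clamped function on each side and the minimal extension of $(f(x),f'(x))$. Consequently

$$\begin{pmatrix}V(x)&B(x)\\B(x)&W(x)\end{pmatrix}^{-1}=\begin{pmatrix}w_0+a_++a_-&b_+-b_-\\b_+-b_-&d_++d_-\end{pmatrix}, \tag{3}$$

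where $w_0$ is the weight at $x$, or zero if $x$ is not sampled. For $w_0=\infty$ this reads $V=B=0$, $W=1/(d_++d_-)$. For $y>0$ the same decomposition gives

$$\begin{aligned}V(x+y)&=V^0(y)+V(x)v(y)^2+2B(x)u(y)v(y)+W(x)u(y)^2,\\ W(x+y)&=W^0(y)+V(x)v'(y)^2+2B(x)u'(y)v'(y)+W(x)u'(y)^2.\end{aligned} \tag{4}$$

### 3.2. Exact samples

Suppose that the first sample to the right of the origin is exact and lies at $t$. A tilde will mark the objects of section 3.1 for the data beyond $t$, with $t$ as origin. Put

$$\tau=\frac1t,\qquad \omega=\frac1{4\tau+\tilde d},\qquad z=\omega\tau^2\le\frac\tau4 .$$

**Lemma 1.** *In this situation $d=4\tau-4z$ and $b=6\tau^2-12z\tau$. For $0\le y\le t$, with $\theta=\tau y$ and $\phi(y)=y^2(1-\theta)$,*

$$\begin{aligned}u&=y(1-\theta)^2+2z\phi,& v&=(1-\theta)^2(1+2\theta)+6z\tau\phi,\\ V^0&=\tfrac13y^3(1-\theta)^3+z\phi^2,& W^0&=y(1-\theta)(1-3\theta+3\theta^2)+z\phi'^2 .\end{aligned} \tag{5}$$

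*For $y\ge t$, with the right-hand sides evaluated at $y-t$,*

$$u=-2\omega\tau\tilde u,\quad v=-6z\tilde u,\quad V^0=\omega\tilde u^2+\tilde V^0,\quad W^0=\omega\tilde u'^2+\tilde W^0. \tag{6}$$

**Proof.** If the slope $m=f'(t)$ is also prescribed, the minimizer is a cubic on $[0,t]$ and equals $m\tilde u$ beyond $t$. Its energy is

$$12\tau^3p^2+12\tau^2p(q+m)+4\tau(q^2+qm+m^2)+\tilde d\,m^2 .$$

The minimum is at $m=-\omega(6\tau^2p+2\tau q)$, which yields $b,d,u,v$.

For clamped functions, $m$ has variance $\omega$ and the cubic is $-m\tau\phi$. The orthogonal remainder consists of a clamped function beyond $t$ and a function on $[0,t]$ clamped at both ends. The variances of the latter are the terms without $z$ in (5). They are found from (3), since a clamp at distance $s$ has $(a,b,d)=(12/s^3,6/s^2,4/s)$. □

If there are no samples on the right, the formulas for $b,d$ and (5) hold with $\tau=z=0$. This case is included below as $t=\infty$.

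### 3.3. Reduction to exact samples

**Lemma 2.** *Suppose there are finitely many samples on the right. Then $(Q,u,v,K^0)$ is a convex combination, with positive coefficients, of the corresponding objects for all the designs obtained by deleting some of the noisy samples and making the others exact.*

**Proof.** Let $\xi$ be a sample of finite weight $w$, and let a bar refer to the design without it. Put $\vartheta=w\bar V^0(\xi)/(1+w\bar V^0(\xi))\in(0,1)$ and $g=pv+qu$. The formulas for a rank-one update are

$$K^0=\bar K^0-\vartheta\frac{\bar K^0(\cdot,\xi)\bar K^0(\xi,\cdot)}{\bar V^0(\xi)},\qquad g=\bar g-\vartheta\frac{\bar g(\xi)\bar K^0(\cdot,\xi)}{\bar V^0(\xi)},\qquad Q=\bar Q+\vartheta\frac{\bar g(\xi)^2}{\bar V^0(\xi)} .$$

They are affine in $\vartheta$. The value $\vartheta=0$ deletes the sample, and $\vartheta=1$ makes it exact. Repeat for each noisy sample. □

**Lemma 3.** *For every design, $b^2\le ad$ and $d^2\le3b$. Conversely, any form with these properties and $d>0$ is the sum of a form (2) and a term $w_0p^2$ with $w_0\ge0$.*

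**Proof.** The first inequality expresses $Q\ge0$. For exact samples put $\rho=4z/\tau\in[0,1]$. Lemma 1 gives

$$3b-d^2=\tau^2(1-\rho)(2+\rho)\ge0.$$

The region $d^2\le3b$ is convex and contains the origin, so lemma 2 covers finite designs. For an infinite design, $Q$ is the increasing limit of the forms of its finite truncations. Indeed, their minimizers are bounded in $H^2$ on every bounded interval, and the energy is weakly lower semicontinuous.

For the converse take $t=d/b$, $1/w=t^2(3b-d^2)/(3bd)$ and $w_0=a-b^2/d$. □

The data beyond an unsampled point affect the region before it only through $Q$. By lemma 3 they can be replaced by at most two samples. Thus *a design may be assumed finite in any statement which concerns only a bounded interval*.

**Lemma 4.** *The function $W$ is differentiable everywhere, and $W'=1-2(b_+B+d_+W)$.*

**Proof.** Lemmas 1 and 2 give $u''(0)=-d$, $v''(0)=-b$ and $W^0(y)=y+O(y^2)$. By (4), the right derivative is as stated. By reflection, the left derivative is $-1+2(d_-W-b_-B)$. The two agree because $(b_+-b_-)B+(d_++d_-)W=1$ by (3). □

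## 4. How reliable can the derivative be?

**Theorem 1.** *Let $V,W>0$ and $|r|<1$. There is a design on the line for which $f(x)$ and $f'(x)$ have variances $V,W$ and correlation $r$ if and only if*

$$V\le9(1-r^2)^2(4-3r^2)\,W^3. \tag{7}$$

*In particular, $V(x)\le36W(x)^3$ for every design and every $x$. Equality holds in this last bound if and only if the design consists of two exact samples and $x$ is their midpoint.*

**Proof.** In this proof $a,b,d$ denote the entries of the matrix (3). Put $\Delta=VW(1-r^2)$. Then $d=V/\Delta$, $b=-B/\Delta$ and $ad-b^2=1/\Delta$, so (7) is equivalent to

$$ad-b^2\ge\frac{(d^2-3b)(d^2+3b)}{36}. \tag{8}$$

This is evident if $3|b|\ge d^2$. Otherwise, lemma 3 shows that both sides contain samples, so $d_\pm>0$. Put $N=b_+d_-+b_-d_+$. From $a\ge b_+^2/d_++b_-^2/d_-$ it follows that

$$ad-b^2\ge\frac N{d_+}\cdot\frac N{d_-}.$$

Lemma 3 gives $N/d_+\ge dd_-/3$. Since $N=b_+d-bd_+$, it also gives $N/d_+\ge dd_+/3-b$. The average of these bounds is $N/d_+\ge(d^2-3b)/6$. Symmetrically, $N/d_-\ge(d^2+3b)/6$, and (8) follows.

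Conversely, let a positive definite matrix satisfy (8). If $3|b|\ge d^2$, it is realized by lemma 3, after a reflection if $b<0$. If $3|b|<d^2$, put $d_\pm=\frac12(d\pm3b/d)>0$ and place exact samples at $x\pm3/d_\pm$. By (2) they produce the required $b$ and $d$, and

$$a_++a_-=\frac{d_+^3+d_-^3}9=\frac{d^4+27b^2}{36d}.$$

By (8) this does not exceed $a$, and a sample at $x$ supplies the difference.

Finally, suppose $V=36W^3$. Since $W>0$, this forces $V>0$, $r=0$, and equality throughout the proof of (8). Hence

$$w_0=0,\qquad a_\pm d_\pm=b_\pm^2,\qquad 3b_\pm=d_\pm^2,\qquad d_+=d_-.$$

Each side therefore contains one sample. By (2), these samples are exact and equidistant from $x$. For such samples at distance $t$, indeed $V=t^3/6$ and $W=t/6$. □

The meaning of the theorem is simple. Only values are measured, so an accurate slope requires accurate values nearby, and these limit the uncertainty of the value at $x$ as well.

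## 5. How unreliable can the derivative be?

No pointwise converse exists, since $V$ vanishes at an exact sample and $W$ does not. The derivative must be compared with the function at other points.

Consider first exact samples at all the integers. In lemma 1, $\tau=1$ and $\tilde d=d$, so $d=2\sqrt3$. Equations (3)–(5) give, for $0\le y\le1$,

$$W(0)=\frac{\sqrt3}{12},\qquad V(y)=\frac{\sqrt3}{12}\,y^2(1-y)^2+\frac{\sqrt3-1}6\,y^3(1-y)^3 . \tag{9}$$

Denote $W(0)$ and $\max V=V(\frac12)$ for this design by

$$W_*=\frac{\sqrt3}{12},\qquad V_*=\frac{3\sqrt3-1}{384}.$$

Note that $W_*^3/V_*=(9+\sqrt3)/39$.

**Theorem 2.** *Let the design be arbitrary and let $h>0$.*

(a) *If $V\le V_*h^3$ on $[0,L]$, where $L\ge2h$, then*

$$W(x)\le h\left[W_*+3\left(6^{-x/h}+6^{-(L-x)/h}\right)\right],\qquad 0\le x\le L .$$

(b) *If $V\le V_*h^3$ on $\mathbb R$, then $W\le W_*h$ on $\mathbb R$. Under this assumption, $W(x_0)=W_*h$ if and only if the design consists of exact samples at the points of $x_0+h\mathbb Z$.*

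The proof is based on four lemmas.

### 5.1. Two linear inequalities

**Lemma 5.** *For finitely many exact samples, $|u'|\le1$ on $[0,\infty)$. If $y\ge0$ and $yd\le3$, then*

$$u'(y)\ge1-yd,\qquad W^0(y)\ge y(1-yd).$$

**Proof.** The case of no samples is clear. Otherwise, with $\rho=4z/\tau\in[0,1]$, equation (5) gives on $[0,t]$

$$u'=1-yd+3\theta^2\left(1-\tfrac\rho2\right),\qquad W^0=y\left[1-yd+\theta^2\left(6-3\theta-3\rho+\tfrac94\rho\theta\right)\right].$$

Since $d\ge3\tau$, the condition $yd\le3$ implies $y\le t$, and the lower bounds follow.

On $[0,t]$, $u'$ is a convex combination of $(1-\theta)(1-3\theta)$ and $1-3\theta+\frac32\theta^2$, both of which lie in $[-\frac12,1]$. Beyond $t$, use (6), the bound $2\omega\tau\le\frac12$, and induction on the number of samples. □

Define

$$\alpha=\frac{9+13\sqrt3}{24}=1.313\ldots,\qquad\gamma=\frac{3+\sqrt3}2=2.366\ldots,\qquad\eta=\frac{2\sqrt3-3}6=0.077\ldots$$

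These numbers satisfy the identities

$$\mu:=4\alpha-\gamma-\sqrt3=1+2\eta,\qquad \nu:=\gamma+\tfrac{\sqrt3}2=3+3\eta,$$

$$\Phi_*:=4\alpha+\tfrac\gamma3+\tfrac{\sqrt3}2=4\alpha+64\gamma V_*=6.907\ldots$$

Consider the following functionals of the data to the right of the origin:

$$\begin{aligned}\Phi&=\alpha d+64\gamma V^0(\tfrac12)+4\sqrt3\,u(\tfrac12)+T,\qquad T=W^0(1)-\eta u'(1),\\ \Psi&=\alpha b+4\sqrt3\,v(\tfrac12)-\eta v'(1).\end{aligned}$$

Both are linear in the objects of lemma 2. The coefficients are chosen to produce the cancellation in case 1 of the next proof.

**Lemma 6.** *For every design $\Phi\ge\Phi_*$. Equality holds only if the first sample to the right of the origin is exact and lies at $1$.*

**Proof.** It suffices to treat finitely many exact samples, and to show that the inequality is strict unless $t=1$. Indeed, lemma 2 then gives the inequality in general. In case of equality, every design in the mixture must have its first sample at $1$, which gives the last assertion.

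Put $e=\tau-1$ and

$$F(e)=\mu e+\nu e^2-\tfrac\gamma3e^3 .$$

If $t\ge\frac12$, then by (5)

$$V^0(\tfrac12)=\frac{(1-e)^3}{192}+\frac{z(1-e)^2}{64},\qquad u(\tfrac12)=\frac{(1-e)^2}8+\frac{z(1-e)}4,$$

and therefore

$$\Phi-\Phi_*=F(e)-zF'(e)+T. \tag{10}$$

If $t<1$, put $\ell=1-t$ and $m=\tilde u'(\ell)$. By (6),

$$T=\omega(m^2+2\eta\tau m)+\tilde W^0(\ell)\ge-\eta^2z. \tag{11}$$

*Case 1: $1\le t\le\infty$.* Here $-1\le e\le0$, and (5) gives

$$T=-\mu e-\nu e^2-3e^3+z(\mu+2\nu e+9e^2).$$

Substitution in (10) leaves

$$\Phi-\Phi_*=(9+\gamma)\,e^2\left(z-\tfrac e3\right).$$

This is non-negative, and it vanishes only for $t=1$.

*Case 2: $\frac12\le t<1$.* Here $0<e\le1$. The following two quantities are positive, because $\nu>3$, $\gamma<3$ and $\tau\le2$:

$$\begin{aligned}P_1&=\tau(F/e-\mu)-3e=e\left[\nu-3+e\left(\nu-\tfrac{\gamma\tau}3\right)\right],\\ P_2&=\tau(4F-\tau F'+\mu)+3e=e^2\left[\tau\left(2\nu+\gamma-\tfrac{\gamma e}3\right)-3\right].\end{aligned}$$

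Put $k=\ell\tilde d\ge0$. Since $\tau\ell=e$, one has $\ell=\omega(4e+k)$, and (10) becomes

$$\frac{\Phi-\Phi_*}\omega=\tau(4e+k)\frac Fe-\tau^2F'+\frac T\omega. \tag{12}$$

Suppose first that $k\le1+\eta$. Lemma 5 gives $\tilde W^0(\ell)\ge\ell(1-k)$ and $m\ge1-k\ge-\eta\tau$. As $m^2+2\eta\tau m$ increases for $m\ge-\eta\tau$, the identity in (11) yields

$$\frac T\omega\ge(1-k)^2+2\eta\tau(1-k)+(4e+k)(1-k)=(1-k)(\mu\tau+3e).$$

The right side of (12) is thus at least $kP_1+P_2>0$.

Suppose next that $k>1+\eta$. By the inequality in (11), the right side of (12) is at least

$$P_1+P_2+(k-1)\tau\frac Fe-\eta^2\tau^2>\eta\tau(\mu-\eta\tau)>0,$$

where $F/e\ge\mu$ and $\tau\le2$ were used.

*Case 3: $t<\frac12$.* By (6), with $\tilde u$ evaluated at $\frac12-t$,

$$64\gamma V^0(\tfrac12)+4\sqrt3\,u(\tfrac12)\ge\omega\left(64\gamma\tilde u^2-8\sqrt3\,\tau\tilde u\right)\ge-\frac{3z}{4\gamma}.$$

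Using (11), $d\ge3\tau$, $z\le\tau/4$ and $\tau>2$,

$$\Phi\ge\tau\left(3\alpha-\frac3{16\gamma}-\frac{\eta^2}4\right)>2\cdot3.85>\Phi_* .\qquad\square$$

**Lemma 7.** *For every design $\Psi\ge0$.*

**Proof.** Again it suffices to treat finitely many exact samples. On $[0,t]$, equation (5) gives $v\ge0$ and

$$v'=-6\tau\theta(1-\theta)+6z\theta(2-3\theta)\le0.$$

Since $b\ge3\tau^2$, this settles the case $t\ge1$.

Let $t<1$. By (6) and lemma 5, $|v'|\le\frac32\tau$ beyond $t$. As $v(t)=0$,

$$v(\tfrac12)\ge-\tfrac34\max(0,\tau-2)\ge-\tfrac3{32}\tau^2.$$

Hence $\Psi\ge\tau^2\left(3\alpha-\frac38\sqrt3-\frac32\eta\right)>0$. □

### 5.2. A maximum principle

The one-sided inequalities are now converted to a relation between the actual error bars. Put

$$\delta=\frac\alpha2+\frac3{16\gamma}+\frac{\eta^2}4=\frac{25+6\sqrt3}{48}=W_*(4\alpha-W_*).$$

**Lemma 8.** *For every design and every $x$ with $B(x)\ge0$,*

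$$\frac{\delta-\frac\alpha2W'(x)}{W(x)}+64\gamma\left[V(x+\tfrac12)-V_*\right]+W(x+1)\ge4\alpha. \tag{13}$$

*Equality holds only if the first sample to the right of $x$ is exact and lies at $x+1$.*

**Proof.** Write $W=W(x)$, $\beta=B(x)/W\ge0$ and $g=u+\beta v$. Since $V(x)\ge\beta^2W$, equation (4) and completion of squares give

$$64\gamma V(x+\tfrac12)\ge64\gamma\left[V^0(\tfrac12)+Wg(\tfrac12)^2\right]\ge64\gamma V^0(\tfrac12)+4\sqrt3\,g(\tfrac12)-\frac3{16\gamma W},$$

$$W(x+1)\ge W^0(1)+Wg'(1)^2\ge W^0(1)-\eta g'(1)-\frac{\eta^2}{4W}.$$

By lemma 4,

$$\alpha\,\frac{1-W'(x)}{2W}=\alpha(d+\beta b).$$

The sum of these three relations is

$$\frac{\delta-\frac\alpha2W'(x)}W+64\gamma V(x+\tfrac12)+W(x+1)\ge\Phi+\beta\Psi .$$

Both assertions follow from lemmas 6 and 7. □

**Proof of theorem 2.** By scaling, assume $h=1$.

(a) Every $x\in[0,L]$ is an endpoint of a unit interval contained in $[0,L]$. The difference quotient over that interval differs from $f'(x)$ by at most $\|f''\|_2/\sqrt3$. This gives the preliminary bound

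$$W(x)\le\left(2\sqrt{V_*}+1/\sqrt3\right)^2<0.62. \tag{14}$$

Let $R(x)=3(6^{-x}+6^{x-L})$, and suppose that $W-W_*-R$ has a positive maximum over $[0,L]$ at $x$. Within distance $1$ of an endpoint, $W_*+R\ge W_*+\frac12>0.62$. Hence $1<x<L-1$. Reflection changes the sign of $B$, so it may be assumed that $B(x)\ge0$. Maximality gives

$$|W'(x)|=|R'(x)|\le R(x)\ln6,$$

$$W(x+1)\le W(x)+R(x+1)-R(x)\le W(x)+5R(x).$$

Substitute these bounds and $V(x+\frac12)\le V_*$ in (13), and multiply by $W=W(x)$. Since $\delta=W_*(4\alpha-W_*)$, the result is

$$(W-W_*)(4\alpha-W_*-W)\le\left(5W+\tfrac\alpha2\ln6\right)R(x).$$

By (14) and $W-W_*>R(x)$, the left side exceeds $4.4R(x)$, while the right side is less than $4.3R(x)$. This contradiction proves (a).

(b) Applying (a) to intervals which exhaust the line gives $W\le W_*$. Suppose $W(x_0)=W_*$. Then $W'(x_0)=0$, and after a reflection if necessary, $B(x_0)\ge0$. The left side of (13) is at most $\delta/W_*+W_*=4\alpha$, so equality holds. It follows that $W(x_0+1)=W_*$, and that the next sample is exact and lies at $x_0+1$.

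At an exact sample $B=0$, so the same argument applies there in both directions. By induction, the design consists of exact samples on $x_0+\mathbb Z$. The converse is (9). □

Theorem 2 also limits the steepness of the error bar itself.

**Corollary 1.** *If $V$ is bounded on $\mathbb R$, then $\sqrt V$ is Lipschitz with constant $\big(\frac{9+\sqrt3}{39}\sup V\big)^{1/6}$, and this constant is sharp.*

**Proof.** Since $\sqrt{V(x)}$ is the norm of evaluation at $x$, one has $|\sqrt{V(y)}-\sqrt{V(x)}|\le\int_x^y\sqrt W$ for $x<y$. Apply theorem 2(b). For the design (9), $\sqrt{V(y)}/y\to\sqrt{W_*}$ as $y\downarrow0$. □

## 6. Examples

### 6.1. Two noisy samples

Take samples at $0$ and $1$, with $2\sigma_i^2=1$ and general $\lambda$, as in [7]. At the midpoint, (2) and (3) give

$$W=1+\frac1{24\lambda},\qquad V=\frac W4,\qquad \frac V{144\lambda^2W^3}=\frac1{(1+24\lambda)^2}.$$

For $\lambda=0.01$, the value used in the right panel of figure 3 of [7], the variance of the function is already 65% of the largest value allowed by theorem 1. The ratio tends to $1$ as $\lambda\to0$.

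### 6.2. The effect of the boundary

Take exact samples at $0,1,\dots,n$, with $n\ge3$. Using only the two adjacent samples gives $V\le1/48<V_*(5/4)^3$ on $[0,n]$. However, $W(0)=1/d_+\ge1/4>\frac54W_*$. Some boundary term is therefore necessary in theorem 2(a). The constants $3$ and $6$ in that term are not claimed to be optimal.

### 6.3. Other priors

Theorem 1 has no analogue for the smoothness terms $\int(f^{(n)})^2$ with $n\ge3$. Choose $n-1$ distinct nonzero points with $\sum1/x_i=0$. Sample them exactly, and add a sample of weight $w$ at the origin. The polynomial $P(y)=\prod(1-y/x_i)$ has zero roughness, with $P(0)=1$ and $P'(0)=0$. The decomposition $f=f(0)P+(f-f(0)P)$ is orthogonal. Hence $V(0)=1/w$, while $W(0)$ does not depend on $w$. For these priors, no function of $W(x)$ bounds $V(x)$.

## 7. Summary

Under the second-order smoothness prior, the uncertainties of a function and its derivative satisfy the two sharp inequalities (1), whatever the sampling points and noise levels. In particular, on the whole line the largest standard deviation of the function determines that of the derivative to within a factor of $1.47$. The opposite behavior of the two error bars noticed in [7] is found in the extremal designs of both inequalities.

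Two questions remain open. The constant $1/36$ is sharp pointwise, but the best lower bound for $\sup W^3/\sup V$ has not been determined. It would also be interesting to know whether exact, equally spaced samples remain extremal in theorem 2 for smoothness terms of higher order.
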